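# USING RANK-WEIGHTED SAMPLING TO APPROXIMATE NEGATIVE CYCLE AND CONSTRAINED PATH PROBABILITIES IN GRAPHS WITH INDEPENDENT RANDOM EDGES

Claude

*Autonomous unpublished manuscript*

We first define the rank of a route in a stochastic graph and then use it to sample rare events. Consider a directed graph whose edge lengths are independent, have given finite distributions, and may be of either sign. Our first algorithm estimates the probability of a negative cycle within relative error ε, in time polynomial in the input size and 1/ε. It also estimates the probability that some path meets several budgets. For this, consumptions must be nonnegative, the budgets other than one must have polynomially many joint values, and the attributes of each edge must be independent or increase together. A second algorithm applies to every subset selection problem solved by a given min-plus dynamic program. For independent nonnegative weights with given finite distributions, it approximates the distribution function of the optimum in quasi-polynomial time.

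*Keywords:* Stochastic graph, negative cycle, constrained shortest path, approximate counting, dynamic programming

## 1. Introduction

When edge lengths are fixed numbers, the Bellman–Ford recursion finds a shortest path or exhibits a negative cycle. On a larger state space it also handles budgets and time windows. When the lengths are random, we want the probabilities of these outcomes.

Beigy and Meybodi [1] place the distribution of the shortest length first among the questions studied for stochastic graphs. Their own algorithms seek the path of least expected length. They compare each sampled path with a threshold learned from earlier samples, and use the result to steer later sampling. We apply a related principle to the following quantities:

1. the probability of a negative cycle, and the distribution function of the distance when lengths have either sign;
2. the probability that some path meets several budgets at once;
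3. the distribution function of the optimum of other problems solved by dynamic programming.

Direct simulation gives an additive error, which says nothing about an exponentially small probability. We therefore seek a *fully polynomial randomized approximation scheme* (FPRAS). This is an algorithm that attains relative error ε, with probability at least 3/4, in time polynomial in the input size and 1/ε.

Earlier work falls into two groups. The first studies length distributions through integrals, cuts and state space partitions [2,3,4]. Exact evaluation is #P-hard [5,6], although some versions are tractable at bounded treewidth [7].

The second group studies relative approximation, mainly of the probability that one node can reach another. An FPRAS for acyclic graphs follows from [8] and was also given in [9]. Feng, Fu and Guo [10] recently obtained one for all graphs, and theirs is the closest result to ours. Chen and Liu [11] treated disjoint paths between two terminal sets. For dynamic programs that combine only subproblems on disjoint variables, counting can be approximated in quasi-polynomial time [12] and indeed in polynomial time [13]. The Bellman–Ford recursion on a graph with cycles is not of this kind.

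The algorithm of [10] restarts a graph search from stored positions. It depends on the search never needing an edge that it has already examined. Dijkstra's search retains this property for a single nonnegative length. With negative lengths or several budgets, however, the first visit to a node need not be the useful one. These cases are the subject of this paper, and to our knowledge no FPRAS was known for them on graphs with cycles.

Theorem 1 gives one FPRAS for the first two quantities. It assumes independent edges with given finite distributions, an explicitly listed set of resource states, free waiting, and outcomes of each edge that are ordered from best to worst. The last three conditions are automatic for the negative cycle problem. The main new step is Lemma 2: a rare route can almost always be swept, nearly in order, by a fixed polynomial family of edge sets. This replaces the graph search. Theorem 2 treats the third quantity in quasi-polynomial time, for every min-plus circuit that solves a subset selection problem with independent nonnegative weights.

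Several ingredients are borrowed. Weights inversely proportional to a tail probability appear in [14]. Learning the weights of a Markov chain in stages comes from [15], and the first version of [10] applied annealing and Markov chains to reliability. We also use the complementary-configuration argument of [16] and the treatment of exceptional sets by warm starts from [17].

Section 2 gives the model and the tools. The algorithms and their proofs are in Section 3, applications are in Section 4, and Section 5 closes the paper.

## 2. Stochastic Graph, Correlation Inequalities, and Ranks

### 2.1. *Stochastic Graph*

A stochastic graph consists of a directed graph $(V,E)$, a finite partially ordered set $(Q,\preceq)$ of *states*, and a random table $C_e$ for each edge. For $q\preceq q'$, the entry $C_e(q,q')\in\mathbb Z\cup\{+\infty\}$ is the length of $e$ when it is entered in state $q$ and left in state $q'$. A state may record the time or the resources used. We assume the following.

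- The tables of different edges are independent.
- *Ordering condition.* Each table has finitely many possible values, and these are ordered entrywise: $C_e^1\le\dots\le C_e^k$.

The input lists $Q$, these values, and their positive rational probabilities, with numbers in binary. Its size is $N$. When $|Q|=1$, this is the usual model with arbitrary independent finite distributions. Algorithms may toss coins of rational bias.

A *point* is a pair $(v,q)\in V\times Q$. A *route* is a possibly empty sequence of consecutive steps. There are two kinds of step, and both require $q\preceq q'$:

- an edge step from $(u,q)$ to $(v,q')$ along $e=(u,v)$, of length $C_e(q,q')<\infty$;
- a waiting step from $(v,q)$ to $(v,q')$, of length zero.

A *loop* is a route whose ends lie on the same node. Let $\mathrm{Neg}$ be the event that some loop has negative length. On $\mathrm{Neg}$, put $D(a,b)=-\infty$ for all points $a,b$. Otherwise let $D(a,b)$ be the least length of a route from $a$ to $b$, or $+\infty$ if there is none. Given the tables, the Bellman–Ford algorithm computes these values in polynomial time. Our aim is to approximate

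$$F_{ab}(y)=\mathrm{Prob}[D(a,b)\le y],\qquad y\in\mathbb Z\cup\{\pm\infty\}.$$

In particular, $F_{ab}(-\infty)=\mathrm{Prob}[\mathrm{Neg}]$.

Any loop inside a route can be replaced by a waiting step. Outside $\mathrm{Neg}$, every finite distance is therefore attained by a route with no repeated edge. On $\mathrm{Neg}$, a negative loop with the fewest edge steps has no repeated edge. Otherwise, either the inner loop from the first use of an edge to just before its second use, or the loop left after erasing that part, would be a smaller negative loop.

We next reduce to a normal form. Let $e=(u,v)$ have values $C_e^1\le\dots\le C_e^k$, and let $P_j$ be the total probability of the first $j$ values. Replace $e$ by a chain $u=z_k,z_{k-1},\dots,z_1$. The edge $(z_{j+1},z_j)$ has the zero table and is present with probability $P_j/P_{j+1}$. Add an always-present edge $(z_j,v)$ with table $C_e^j$. Finally, subdivide each chain edge into edges of probability at least $1/2$ with the same product.

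The best table reachable from $u$ has the distribution of $C_e$. A negative loop at a new node ends with a zero-length journey from $u$ along the chain, and moving that journey to the front gives a negative loop at $u$. Hence $F_{ab}$ is unchanged for the original points.

We may thus assume that **each edge has a fixed table and is present independently with probability at least $1/2$**. Let $\mu$ be the distribution of the set $\omega$ of present edges, and let $\Omega$ be its support. Fix an integer $n\ge2$, polynomial in $N$, that exceeds the numbers of points and of edges and satisfies $\mu(\omega)>2^{-n}$ on $\Omega$.

### 2.2. *Correlation Inequalities*

We use two results on finitely many independent variables, each with finitely many values.

- *Harris's inequality* [18]. If the values of each variable are totally ordered, and $A,B$ are both increasing or both decreasing, then $\mathrm{Prob}[A\cap B]\ge\mathrm{Prob}[A]\,\mathrm{Prob}[B]$.
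- *The BK inequality* [19,20]. Events *occur disjointly* if they are forced by the values of pairwise disjoint sets of variables. The probability that they occur disjointly is at most the product of their probabilities.

The event $D(a,b)\le y$ is increasing in $\omega$, and routes can be concatenated. Harris's inequality therefore gives, for integers $y,z$,

$$F_{ab}(y)F_{bc}(z)\le F_{ac}(y+z).\tag{1}$$

From the definition of $D$ we also have

$$F_{ab}(y)\ge\mu(\mathrm{Neg}),\quad\text{with equality if $a,b$ lie on one node and }y<0.\tag{2}$$

### 2.3. *Ranks*

The *rank* of a route from $a$ to $b$ of length $y$ is $F_{ab}(y)$. A small rank means that the route is unusually short. All ranks lie in $(2^{-n},1]$.

For any $\omega\subseteq E$, let $\rho(\omega)$ be the least rank of a route using only edges of $\omega$. Adding edges cannot increase $\rho$. For $\omega\in\Omega$, monotonicity of $F_{ab}$ and (2) give

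$$\rho(\omega)=\min_{a,b}F_{ab}(D_\omega(a,b)).$$

Every random variable $X$ with distribution function $F$ satisfies $\mathrm{Prob}[F(X)\le z]\le z$. Consequently

$$\mu(\rho\le z)\le n^2z,\qquad \mathrm E_\mu[1/\rho]\le\sum_{k=0}^{n-1}2^{k+1}n^22^{-k}=2n^3.\tag{3}$$

For each $\omega\in\Omega$, fix a route $\pi(\omega)$ in $\omega$ of rank $\rho(\omega)$ with no repeated edge. Such a route exists by Section 2.1 and (2). By adding a trivial waiting step, we may assume that it has at least one step.

## 3. The Proposed Algorithms

### 3.1. *The Algorithm for Stochastic Graphs*

The first algorithm learns the functions $F_{ab}$ and uses them to favor graphs that contain a route of small rank. For a threshold $\theta\in(0,1]$, the ideal weight is

$$W^*_\theta(\omega)=1/\max\{\rho(\omega),\theta\}.$$

A weight $W$ is *$\theta$-accurate* if $W^*_\theta/2\le W\le2W^*_\theta$. It defines the distribution $\nu=\mu W/Z$, where $Z=\mathrm E_\mu W$. By (3), $1/2\le Z\le4n^3$.

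One step of the *$W$-chain* is as follows. Choose one edge, each with probability $1/(2n)$, and do nothing with the remaining probability. Let $\tau$ be the current set $\sigma$ with the chosen edge inserted or deleted. Move to $\tau$ with probability $\min\{1,\nu(\tau)/\nu(\sigma)\}$, where $\nu=0$ outside $\Omega$. The chain is reversible for $\nu$, and it stays put with probability at least $1/2$.

The threshold is halved at every stage. The parameters $K$ and $t$ are specified in the proof of Theorem 1.

**Algorithm 1** Rank-weighted sampling.

```
Input:  A stochastic graph in normal form, and 0 < ε ≤ 1/4
Output: Estimates G_ab of all the functions F_ab
  Let W_0 = 1
  for k = 0, 1, ..., n do
    for i = 1, ..., K, independently, do
      Draw ω_i from μ
      For j = 1, ..., k, apply t steps of the W_j-chain to ω_i
    end for
    Give ω_i a mass proportional to 1/W_k(ω_i), with total mass 1
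    Let G_ab(y) be the mass of the samples with D(a,b) ≤ y
    Let W_{k+1}(ω) = 1 / max{ 2^{-k-1}, min_{a,b} G_ab(D_ω(a,b)) }
  end for
  Return the functions G_ab of the last stage
```

Two lemmas on the structure of rare routes precede the theorem. Let $\lambda\ge2$. Call $\omega\in\Omega$ *$\lambda$-regular* if, whenever $\pi(\omega)$ is cut into three consecutive and possibly empty parts, the product of their ranks is at least $\rho(\omega)/\lambda$.

**Lemma 1.** *The sum of $\mu(\omega)/\rho(\omega)$ over all $\omega$ that are not $\lambda$-regular is at most $16n^{10}/\lambda$.*

**Proof:** Take such an $\omega$ and three parts that violate the condition. Choose $k$ with $2^{-k-1}<\rho(\omega)\le2^{-k}$. Define $k_1,k_2,k_3$ in the same way from the ranks of the parts. Then

$$2^{-k_1-k_2-k_3}<8\cdot2^{-k}/\lambda.$$

The parts share no edge, so the three events $\rho\le2^{-k_i}$ occur disjointly. By the BK inequality and (3), this has probability at most $8n^62^{-k}/\lambda$. Multiply by $2^{k+1}$ and sum over the at most $n^4$ choices of $k,k_1,k_2,k_3$. ∎

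**Lemma 2.** *There is a family $\mathcal S$ of at most $n^9$ edge sets, depending only on the stochastic graph, with the following property. For every $\lambda$-regular $\omega$, some sequence in $\mathcal S$ leads from $\emptyset$ to $E$, changes at most one edge at a time, and consists of sets $S$ satisfying*

$$\rho(\omega\cap S)\,\rho(\omega\setminus S)\le8\lambda^5\rho(\omega).\tag{4}$$

**Proof:** *The family.* Let $a$ and $w=(v,q')$ be points, let $\gamma>2^{-n}$ be an integer power of two, and let $y$ be an integer. An edge belongs to $L(a,w,\gamma,y)$ if its tail $u$ has a point $z=(u,q)$ with $q\preceq q'$ for which there are integers $\ell,\ell'$ with

$$\ell+\ell'\le y,\qquad F_{az}(\ell)\ge\gamma,\qquad F_{zw}(\ell')\ge\gamma.\tag{5}$$

This set is empty if $\gamma>1$. For fixed $a,w,\gamma$, it grows with $y$ and is determined by a set of tails, so it takes at most $|V|$ nonempty values. Including $\emptyset$ and $E$, we obtain at most $n^4$ sets.

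Order the edges. Let $\mathcal S$ consist of all sets that agree with one of these sets on an initial segment of the edges, and with one of them on the rest. Then $|\mathcal S|\le n^9$.

*The sequence.* Let $w_0,\dots,w_h$ be the points of $\pi(\omega)$. Write $\pi[i,j]$ for the part from $w_i$ to $w_j$ and $r_{ij}$ for its rank. Let $y_i$ be the length of $\pi[0,i]$, and put $R=r_{0h}=\rho(\omega)$. The normal form, (1) and regularity give, for $i\le j\le k$,

$$r_{ii}=1,\qquad r_{i,i+1}\ge\tfrac12,\qquad r_{ij}r_{jk}\le r_{ik},\qquad r_{0i}r_{ij}r_{jh}\ge R/\lambda.\tag{6}$$

Let $\gamma_i$ be the power of two with

$$\lambda R/r_{ih}<\gamma_i\le2\lambda R/r_{ih},$$

and put $S_i=L(w_0,w_i,\gamma_i,y_i)$. Since $\gamma_0>1$, we have $S_0=\emptyset$. We prove three claims.

*(a) No edge of $\pi[i,h]$ belongs to $S_i$.*

Suppose that an edge step starting at $w_j$, with $j\ge i$, uses an edge of $S_i$. Take $z,\ell,\ell'$ as in (5). Then $z$ and $w_j$ lie on one node, and a waiting step leads from $z$ to $w_j$. By (6),

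$$r_{ij}r_{jh}\ge\frac{R}{\lambda r_{0i}}\ge\frac{r_{ih}}{\lambda}>\frac R{\gamma_i}.$$

Ranks are at most one, so both $\gamma_ir_{ij}$ and $\gamma_ir_{jh}$ exceed $R$.

If $\ell'+y_j-y_i<0$, then (1) and (2) give

$$\gamma_ir_{ij}\le F_{zw_j}(\ell'+y_j-y_i)=\mu(\mathrm{Neg})\le R,$$

a contradiction. Otherwise $\ell\le y_i-\ell'\le y_j$. Using the waiting step, we get $r_{0j}\ge F_{w_0z}(\ell)\ge\gamma_i$. Then $R\ge r_{0j}r_{jh}>R$, again a contradiction.

*(b) Put $\eta=1/(2\lambda^2)$. If $j\le i$ and $r_{0j},r_{ji}\le\eta$, then $S_i$ contains every edge leaving the node of $w_j$.*

By (6), $r_{0j}r_{ji}\ge R/(\lambda r_{ih})\ge\eta\gamma_i$. Each factor is therefore at least $\gamma_i$. Thus (5) holds with $z=w_j$, $\ell=y_j$ and $\ell'=y_i-y_j$.

*(c) For $0\le i<h$,*

$$\rho(\omega\cap S_i\cap S_{i+1})\,r_{i+1,h}\le8\lambda^5R.$$

Let $f\le i$ be the largest index with $r_{0f}>\eta$. Let $g$ be the smallest index with $r_{g,i+1}>\eta/2$. Both exist by (6), and $g\le i$.

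Suppose first that $f<g$. For $f<j<g$ we have $r_{0j}\le\eta$, $r_{j,i+1}\le\eta/2$ and $r_{ji}\le2r_{j,i+1}\le\eta$. By (b), all edges of $\pi[f+1,g]$ lie in $S_i\cap S_{i+1}$. Moreover,

$$R\ge r_{0f}\,r_{f,f+1}\,r_{f+1,g}\,r_{g,i+1}\,r_{i+1,h}\ge\frac{\eta^2}{4}\,r_{f+1,g}\,r_{i+1,h}.$$

The claim follows because $4/\eta^2=16\lambda^4\le8\lambda^5$.

Suppose next that $g\le f$. Then

$$r_{0g}\ge r_{0g}r_{gf}\ge\frac R{\lambda r_{fh}}\ge\frac{r_{0f}}\lambda>\frac\eta\lambda.$$

Hence $R\ge r_{0g}r_{g,i+1}r_{i+1,h}\ge r_{i+1,h}/(8\lambda^5)$. This suffices, since $\rho\le1$.

Now pass through $S_0,S_1,\dots,S_h,E$, changing the edges in their fixed order during each passage. Every set met belongs to $\mathcal S$. A set between $S_i$ and $S_{i+1}$ contains their intersection and lies within their union. By (a) it avoids $\pi[i+1,h]$, so $\rho(\omega\setminus S)\le r_{i+1,h}$, and (c) gives (4). A set in the last passage contains $S_h$, so (c) with $i=h-1$ gives (4). ∎

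The family $\mathcal S$ is used only in the analysis.

**Theorem 1.** *For every stochastic graph as in Section 2.1 and every $0<\varepsilon\le1/4$, Algorithm 1 runs in time polynomial in $N$ and $1/\varepsilon$. With probability at least $3/4$, its output satisfies*

$$|G_{ab}(y)-F_{ab}(y)|\le\varepsilon F_{ab}(y)$$

*simultaneously for all points $a,b$ and all $y\in\mathbb Z\cup\{-\infty\}$.*

The proof has three stages. Lemma 3 shows that accurate weights allow fast sampling from a warm start. Lemma 4 shows that the samples estimate probabilities down to the current threshold. Induction on the threshold then finishes the argument.

**Lemma 3.** *Let $W$ be $\theta$-accurate, and start the $W$-chain from a distribution bounded above by $32\nu$. For every $\lambda\ge2$, its total variation distance from $\nu$ after $t\ge1$ steps is at most*

$$2^{11}n^{10}/\lambda+2^8\lambda^5n^{13}/\sqrt t.\tag{7}$$

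**Proof:** Let $P$ be the transition operator, let $g_0$ be the initial density with respect to $\nu$, and put $g=P^tg_0$. Then $0\le g\le32$ and $\mathrm E_\nu g_0^2\le32$.

For sets $\sigma,\tau\in\Omega$ differing in one edge, put $c_{\sigma\tau}=\min\{\nu(\sigma),\nu(\tau)\}$. Sums involving $c_{\sigma\tau}$ run over unordered pairs, so $\sum c_{\sigma\tau}\le n/2$. The spectrum of $P$ lies in $[0,1]$, where $x^{2t}(1-x)\le1/(2t)$. Therefore

$$\frac1{2n}\sum c_{\sigma\tau}(g(\sigma)-g(\tau))^2=\langle g_0,P^{2t}(I-P)g_0\rangle_\nu\le\frac{16}t.\tag{8}$$

Draw $\omega\sim\nu$ and $\omega'\sim\mu$ independently. Since $\nu\le4\mu/\rho$, Lemma 1 shows that $\omega$ fails to be $\lambda$-regular with probability at most $64n^{10}/\lambda$. If it is regular, follow its sequence from Lemma 2 and form

$$\sigma=(\omega\setminus S)\cup(\omega'\cap S),\qquad\sigma'=(\omega\cap S)\cup(\omega'\setminus S).$$

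The sets $\sigma$ trace a path from $\omega$ to $\omega'$. For fixed $S$, the map $(\omega,\omega')\mapsto(\sigma,\sigma')$ is a bijection preserving $\mu\times\mu$. Also,

$$W^*_\theta(\omega)\le8\lambda^5\,W^*_\theta(\sigma)/\rho(\sigma').$$

This follows from (4) when $\rho(\sigma)\ge\theta$. Otherwise it holds because $W^*_\theta(\sigma)=1/\theta$.

By (3), the probability that $\omega$ is regular and its path visits a given $\sigma$ is therefore at most

$$\sum_{S\in\mathcal S}\sum_{\sigma'}\mu(\sigma)\mu(\sigma')\frac{32\lambda^5W(\sigma)}{Z\rho(\sigma')}\le B\nu(\sigma),\qquad B=64\lambda^5n^{12}.$$

Erase all cycles from the path. It then uses each adjacent pair $\sigma,\tau$ at most once, and does so with probability at most $Bc_{\sigma\tau}$. The Cauchy–Schwarz inequality and (8) give

$$\mathrm E|g(\omega)-g(\omega')|\le\frac{2^{11}n^{10}}\lambda+B\sum c_{\sigma\tau}|g(\sigma)-g(\tau)|\le\frac{2^{11}n^{10}}\lambda+\frac{4nB}{\sqrt t}.$$

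Finally, the total variation distance is

$$\tfrac12\mathrm E_\nu|g-1|\le\mathrm E_\nu|g-\mathrm E_\mu g|\le\mathrm E|g(\omega)-g(\omega')|.$$

This proves (7). ∎

**Lemma 4.** *Let $W$ be $\theta$-accurate. Form $G$ as in Algorithm 1 from $K=\lceil1280n^4/\varepsilon^2\rceil$ independent samples of $\nu$. Except with probability $1/(8(n+1))$,*

$$|G_{ab}(y)-F_{ab}(y)|\le\varepsilon\max\{F_{ab}(y),\theta\}\quad\text{for all }a,b,y.\tag{9}$$

**Proof:** Fix $a,b,y$, and write $F=F_{ab}(y)$ and $\bar F=\max\{F,\theta\}$. Under $\nu$, the variable $X=\mathbf 1[D(a,b)\le y]/W$ has mean $F/Z$. When $X\ne0$ we have $\rho\le F$. Hence $0\le X\le2\bar F$ and $\mathrm{Var}\,X\le2\bar F^2/Z$.

By Bernstein's inequality, the sample mean of $X$ errs by more than $\varepsilon\bar F/(4Z)$ with pr
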